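# Sparse Summands, Dense Costs: Exact and Statistically Private Summation over a Mixnet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S5 protocol of Hartmann and West sums vectors over a mixnet and needs only two honest clients. Its cost is linear in the dimension, so for large models its authors suggest that all clients send the same few coordinates. We study the cost when each of $N$ clients chooses its own $k$ signed entries out of $d$. We consider one-round protocols in which all clients run the same encoder, the sum is always correct, and privacy is statistical whenever $h$ clients are honest. With $n=\min(Nk,d)$, every such protocol needs $\Omega((k+n/h)/\log N)$ messages per client, however long the messages are. This can be exponential in the bit length of a summand. For two honest clients and summands with at most one entry $\pm1$, we determine the optimum up to a constant factor for all $N$ and $d$: it is $\Theta(\log\binom{N+d}{d}/\log N)$. For general $h$ and $k$, we give a protocol that matches the lower bound up to a factor $n^{o(1)}$, provided that the security parameter, the bit length of the entries and $\log(Nd)$ are $n^{o(1)}$. Making this factor polylogarithmic would yield locally decodable codes of nearly linear length with polylogarithmically many queries.

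## 1 Introduction

In federated learning, a server repeatedly adds up gradients held by its clients. Gradients are sensitive, so the server should see only their sum. They are also long, so clients often keep only their $k$ largest entries [19]. A mixnet seems well suited to serving both needs. If each client holds a standard basis vector $e_j$, it can send the single anonymous message $j$, and the server learns the sum and nothing more.

Gradients, however, have signs. If two clients hold $e_j$ and $-e_j$, their sum is zero, and their messages must not reveal $j$. We show that hiding such cancellations is expensive.

**Previous work.** Hartmann and West [13] proposed Secure Summation via Subset Sums (S5). To sum vectors in $\mathbb Z_{2^m}^d$, each client sends a masked vector and $dm/2$ seeds through a mixnet. Only two clients have to be honest. For large $d$, they recommend restricting all clients to one common random set of coordinates. This raises the question of whether a better protocol could let clients choose their own. Existing lower bounds [11] do not exclude it: for a fixed privacy error, they are limited by the bit length of one summand.

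**Contributions.** We answer this question for one-round protocols with a common encoder, no decoding error and statistical privacy. Let $h$ of the $N$ clients be honest, and let $n=\min(Nk,d)$ be the largest possible number of nonzero entries in the sum. Within this model we prove the following.

- **Lower bound.** Even with privacy error $1/2$, clients need $\Omega((k+n/h)/\log N)$ messages (Thm. 1). With two honest clients, each client thus pays for the support of the whole sum.
- **Two honest clients.** For summands in $\{0,\pm e_1,\dots,\pm e_d\}$, the optimal number of messages is $\Theta(\log\binom{N+d}{d}/\log N)$ (Thm. 2). For $d=N^2$, a summand of $O(\log N)$ bits costs $\Theta(N)$ messages.
- **More honest clients.** The cost can be shared: $(k+n/h)\,n^{o(1)}$ short messages suffice if the security parameter, the entry length and $\log(Nd)$ are $n^{o(1)}$ (Thm. 3).
- **The remaining gap.** If $N$ is a large enough polynomial in $d$, $h$ and $K$, a protocol with $K$ messages yields a $K$-query locally decodable code of length $hK$ (Thm. 4).

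**Application to federated learning.** Take 1000 clients, two of them honest, who each keep 0.1% of a gradient with $10^6$ entries of 16 bits. In our model, this saves less than a factor of 18 in messages over running S5 on the full gradient (Sec. 7).

**Organization of the paper.** Sec. 2 reviews related work and Sec. 3 fixes the model. Sec. 4 proves the lower bounds, Sec. 5 gives the protocols, and Sec. 6 makes the connection to codes. Secs. 7–9 discuss consequences and limitations. Two lemmas are proved in the appendix.

## 2 Related Work

Summation from anonymous messages goes back to the split-and-mix protocol of Ishai et al. [15]. Balle et al. [2] and Ghazi et al. [11] showed that $N$ honest clients can sum elements of $\mathbb F_q$ with privacy error $2^{-\sigma}$ using $O(1+(\sigma+\log q)/\log N)$ messages each. Ghazi et al. also proved the lower bound $\Omega(1+\log q/\log N+\sigma/\log(\sigma N))$, assuming, as we do, a common encoder and no decoding error. These bounds decrease with $N$, while ours grow. Split-and-mix can be applied to a linear sketch of sparse vectors, but the sketch must determine the sum. It therefore has $\Omega(n)$ bits, even if all clients are honest. Bitansky et al. [4] showed that every function can be computed with statistical security in this setting, and Gascón et al. [8] reduced the cost for dense vectors under computational assumptions.

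Two known lower bounds resemble ours. Chen et al. [5] showed that secure histograms cost $\Omega(N\log d)$ bits per client when $d\gg N$ and messages are not anonymous. A mixnet solves their problem with one message. Asi et al. [1] proved that $\Omega(\min(N,d)/\log N)$ messages are needed for optimally accurate, unbiased, differentially private summation of arbitrary unit vectors at a constant privacy level. Their proof and that of [11] compare the number of subsets of a transcript with the number of possible inputs of one client. For the $2d+1$ inputs of Thm. 2, this comparison gives at most $O(\log d)$. We also start from subsets of a transcript, but reuse them to assemble executions with many more clients.

Several of our tools are classical. The counting step of Thm. 1 and the matrix of Thm. 2 come from coin weighing [7, 12]; see also [5]. The subsampling step is due to Katz and Trevisan [16]. Thm. 3 combines random curves [3], private writing [18] and Poisson dummy messages [10]. The closest construction is that of Ishai et al. [14], who shuffle Reed–Muller queries for private information retrieval with inverse-polynomial error.

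## 3 Problem Definition

There are $N\ge2$ clients. For integers $1\le k\le d$ and $B\ge1$, client $i$ holds a summand $s_i$ in
$$X_{k,B}=\{x\in\mathbb Z^d:\ x\text{ has at most }k\text{ nonzero entries and }\|x\|_\infty\le B\}.$$
Each client applies the same randomized encoder, with independent coins, and obtains a multiset of at most $K$ finite strings, its *messages*. An *encoding of $x$* is a multiset that the encoder outputs with positive probability on input $x$. The mixnet gives the server the union of the multisets, with multiplicities.

**Goal and adversarial model.** A protocol is *exact* if the server always recovers $s=\sum_{i=1}^N s_i$. The server may collude with all but $h\ge2$ clients and remove their messages from what it receives.

**Definition 1.** A protocol is *$(h,\varepsilon)$-private* if the following holds whenever $h\le h'\le N$. For any two tuples of $h'$ summands with the same sum, the unions of their $h'$ random encodings are within total variation distance $\varepsilon$.

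Throughout, $2\le h\le N$ and $\varepsilon<1$, and $\log$ has base 2. We write
$$n=\min(Nk,d),\qquad \Lambda=\frac{\log\binom{N+d}{d}}{\log(N+1)}.$$
Note that $\Lambda=\Theta(N\log(2d/N)/\log N)$ for $N\le d$, and $\Lambda=\Theta(d)$ for $N\ge d^2$.

## 4 Lower Bounds

### 4.1 Overview

**Theorem 1.** *Consider an exact $(h,\varepsilon)$-private protocol for $X_{k,B}$ with $K$ messages per client.*

1. *Let $t=\min(N,\lfloor d/k\rfloor)$ and $a=\min(t,h)$. Then*
$$K\ \ge\ (1-\varepsilon)\,\frac{tk\,\log\big(1+2B\lfloor d/(tk)\rfloor\big)}{a\,\log\big(e(t+h)/a\big)}.$$
*In particular, $K=\Omega\big((1-\varepsilon)(k+n/h)/\log N\big)$.*
2. *We have $\ hK\,\lfloor h/2\rfloor^{-1/K}\ \ge\ (1-\varepsilon)\Lambda/2$.*

Part 2 has content even without collusion. If $h=N\le d$ and $\varepsilon\le1/2$, then $\Lambda\ge N/\log(N+1)$. Hence $(4K\log(N+1))^K\ge\lfloor N/2\rfloor$, which gives $K=\Omega(\log N/\log\log N)$.

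**Intuition.** Let two honest clients both hold 0. Their $2K$ messages must also be consistent with the inputs $(x,-x)$ for most $x$, so this one small transcript contains encodings of most inputs. Now let all $N$ clients take their encodings from this transcript. The server sees only $2K$ counters, and it still has to recover the sum.

We first find the transcript (Sec. 4.2) and then count (Sec. 4.3).

### 4.2 One Transcript for Most Inputs

We may assume that every encoding has exactly $K$ messages. Indeed, padding with copies of a new string preserves exactness, and it preserves privacy because the number of copies is determined by the unpadded union.

Put $\mu=\lfloor h/2\rfloor$. A *transcript* is a list $T$ of $hK$ messages. A set of positions $S\subseteq[hK]$ *encodes* $x$ if the messages in these positions form an encoding of $x$. We say that $T$ *covers* $x$ if there are $\mu$ disjoint sets that encode $x$.

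**Lemma 1.** *For every distribution $\mathcal D$ on $X_{k,B}$, there is a transcript that covers $0$ and covers $x\sim\mathcal D$ with probability at least $1-\varepsilon$.*

*Proof.* Let $T$ be the random transcript of $h$ clients holding 0. Fix $x$, and consider instead $\mu$ clients holding $x$, another $\mu$ holding $-x$, and one holding 0 if $h$ is odd. Their transcript always covers $x$. Their sum is 0, so by privacy $T$ covers $x$ with probability at least $1-\varepsilon$. Average over $x\sim\mathcal D$ and fix the best $T$. ∎

**Lemma 2.** *In a fixed transcript, let $S_1,\dots,S_u$ encode $x_1,\dots,x_u$, and let $S'_1,\dots,S'_{u'}$ encode $x'_1,\dots,x'_{u'}$, where $u,u'\le N$. The sets may overlap or repeat. If $\sum_i\mathbf 1_{S_i}=\sum_i\mathbf 1_{S'_i}$, then $\sum_ix_i=\sum_ix'_i$.*

*Proof.* All the sets have size $K$, so $u=u'$. Extend both lists by $N-u$ copies of one encoding of 0. Since the clients use the same encoder independently, both lists are executions of positive probability. The server receives the same multiset in both and is correct in both. ∎

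### 4.3 Proof of Theorem 1

*Part 1.* Let $w=\lfloor d/(tk)\rfloor\ge1$. Choose $t$ disjoint blocks of coordinates, each made of $k$ groups of size $w$. Let $X_b\subseteq X_{k,B}$ consist of the vectors supported in block $b$ with at most one nonzero entry per group. Its size is $F=(1+2Bw)^k$.

Apply Lemma 1 to a uniformly random nonzero vector of a uniformly random $X_b$. If $\alpha_b$ is the covered fraction of $X_b\setminus\{0\}$, then $\sum_b\alpha_b\ge(1-\varepsilon)t$. Fix one encoding set for each covered vector.

Now choose one covered vector, possibly 0, from every $X_b$. By convexity of $\alpha\mapsto F^\alpha$, the number of choices is
$$\prod_b\big(1+\alpha_b(F-1)\big)\ \ge\ \prod_bF^{\alpha_b}\ \ge\ F^{(1-\varepsilon)t}.$$
Different choices have different sums. By Lemma 2, their encoding sets give different vectors $\sum_b\mathbf 1_{S_b}$. These vectors have $hK$ nonnegative integer entries with total $tK$. Therefore
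$$F^{(1-\varepsilon)t}\le\binom{(t+h)K}{tK}=\binom{(t+h)K}{aK}\le\Big(\frac{e(t+h)}{a}\Big)^{aK}.$$
Taking logarithms gives the bound. For its simplified form, use $tk/a=\max(k,tk/h)$, $tk\ge n/2$ and $(t+h)/a\le N+1$.

*Part 2.* Lemma 1 gives a transcript that covers $e_j$ for at least $(1-\varepsilon)d$ indices $j$. Form a set $U$ by keeping each position independently with probability $\mu^{-1/K}$. Let $J$ be the set of $j$ for which a subset of $U$ encodes $e_j$. If $e_j$ is covered, its $\mu$ disjoint sets survive independently, so
$$\Pr(j\in J)\ge1-(1-1/\mu)^\mu\ge1/2.$$

There are $\binom{N+|J|}{N}$ different sums of at most $N$ vectors $e_j$ with $j\in J$. By Lemma 2, they correspond to different vectors in $\{0,\dots,N\}^U$. The function $y\mapsto\log\binom{N+y}{N}=\sum_{i=1}^N\log(1+y/i)$ is concave and vanishes at 0. Hence
$$|U|\log(N+1)\ \ge\ \log\binom{N+|J|}{N}\ \ge\ \frac{|J|}{d}\log\binom{N+d}{N}.$$
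Take expectations, using $\mathbb E|U|=hK\mu^{-1/K}$ and $\mathbb E|J|\ge(1-\varepsilon)d/2$. ∎

### 4.4 Computationally Bounded Servers

Thm. 1 concerns statistical privacy, while S5 aims at computational privacy. For protocols that decode as S5 does, there is a simple efficient attack, whatever the distribution of the noise.

**Proposition 1.** *Suppose that a public polynomial-time map expands each message to a vector in $\mathbb Z_{2^m}^d$, and that the vectors of every encoding add up to its input. Then, for some $j$, a polynomial-time server distinguishes the $h$ honest inputs $(e_j,-e_j,0,\dots,0)$ from $(0,\dots,0)$ with advantage at least $1-hK/d$.*

*Proof.* The server reduces the at most $hK$ vectors modulo 2 and tests whether their span contains $e_j$. On the first input it always does. On the second, the span contains at most $hK$ standard basis vectors, so some $j$ passes with probability at most $hK/d$. ∎

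## 5 Matching Protocols

### 5.1 Two Honest Clients

**Theorem 2.** *Fix $\varepsilon\in[0,1)$. For all $N\ge2$ and $d\ge1$, the least $K$ for which $X_{1,1}$ has an exact $(2,\varepsilon)$-private protocol is $\Theta(\Lambda)$. The upper bound holds with perfect privacy.*

We use a coin-weighing matrix (cf. [12, 5]). Appendix A proves the version that we need.

**Lemma 3.** *There is a matrix $A\in\{-1,0,1\}^{\nu\times d}$ with $\nu=O(\Lambda)$ such that $Av\ne0$ for every nonzero $v\in\mathbb Z^d$ with $\|v\|_1\le2N$.*

*Proof of Thm. 2.* The lower bound is part 2 of Thm. 1. For the upper bound, a client holding $x$ sends $1+(Ax)_c\in\{0,1,2\}$ copies of the message $c$, for each $c\in[\nu]$. The messages of $h'$ clients with sum $y$ have the histogram $h'\mathbf 1+Ay$, so privacy is perfect. The server learns $As$. This determines $s$, because two possible sums differ by at most $2N$ in $\ell_1$-norm. ∎

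### 5.2 Any Number of Honest Clients

**Theorem 3.** *Let $\sigma\ge1$ and $L=\sigma+\log(2NdB)$. For every $2\le h\le N$, there is an exact $(h,2^{-\sigma})$-private protocol for $X_{k,B}$ with messages of $O(L)$ bits and*
$$K\le\Big(k+\frac nh\Big)\cdot2^{O(\sqrt{\log n\,\log L})}\cdot L^{O(1)}.$$

If $L=n^{o(1)}$, Thms. 1 and 3 thus show that the optimum is $(k+n/h)\,n^{\pm o(1)}$.

**Main idea.** The server holds a table from which the sum can be decoded linearly. A client adds to a coordinate by writing to a few cells along a random curve. One kind of noise hides the contents of the table, and another hides which cells were written to. The total amount of noise needed does not depend on the number of writers, so the honest clients can divide it among themselves.

Each write uses split-and-mix. A *$u$-sharing* of $v\in\mathbb F_p$ consists of $u$ uniform field elements conditioned on having sum $v$.

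**Lemma 4 ([15]; see also [11]).** *There is an absolute constant $c_0$ with the following property. Let $p$ be prime, $\tau\ge1$ and $u\ge c_0(\tau+\log p)$. For all $v,v'\in\mathbb F_p$, the multiset union of independent $u$-sharings of $v$ and $v'$ is within distance $2^{-\tau}$ of that for $v+v'$ and $0$.*

### 5.3 Preprocessing

We first reduce the dimension with a matrix $H\in\{0,1\}^{n'\times d}$. It has $n'=O(nL)$ rows and $O(L)$ ones per column, and it is injective on vectors with at most $Nk$ nonzero entries.

If $Nk\ge d$, take the identity. Otherwise, stack the incidence matrices of $w=\lceil\log d\rceil+2$ random maps $[d]\to[32Nk]$. Consider a set of $i\le2Nk$ columns. If a map isolates none of them, then at least $i/2$ of them collide with an earlier one. This has probability at most $2^i16^{-i/2}=2^{-i}$. Since $\sum_{i\ge1}d^i2^{-iw}<1$, we can fix the maps so that every nonempty set of at most $2Nk$ columns has a row with exactly one 1. Injectivity follows.

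It remains to sum the vectors $Hs_i$. Each has at most $k'=O(kL)$ nonzero entries, and $\|Hs\|_\infty\le NkB$. For a large constant $C$, put
$$\tau=\lceil CL\rceil,\qquad r=1+\Big\lfloor\sqrt{\log n'/\log L}\Big\rfloor,\qquad D=\lceil n'^{1/r}\rceil,\qquad Q=\tau rD.$$
By Chebyshev's estimates, the primes in $(Q,2Q]$ have product $2^{\Omega(Q)}$. We can therefore choose at most $\lceil L\rceil$ of them with product at least $2^L>2NkB$. The following protocol runs independently for each chosen prime $p$, and the server recovers $Hs$ by Chinese remaindering.

### 5.4 Protocol

The *cells* are the $M=p^r$ points of $\mathbb F_p^r$. A *table* assigns an element of $\mathbb F_p$ to each cell. Identify $[n']$ with a subset of the grid $\{0,\dots,D-1\}^r$. Let $f_j$ be the polynomial of degree less than $D$ in each variable that is 1 at $j$ and 0 on the rest of the grid. A table $Y$ is decoded by the linear map
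$$\varphi(Y)_j=\sum_{a\in\mathbb F_p^r}Y(a)f_j(a),\qquad j\in[n'].$$

A *curve through $j$* has the form $\gamma(z)=j+c_1z+\dots+c_\tau z^\tau$ with $c_i\in\mathbb F_p^r$. If the $c_i$ are uniform, then $\gamma(1),\dots,\gamma(Q)$ are uniform and $\tau$-wise independent. Let $\beta_1,\dots,\beta_Q$ be the Lagrange coefficients satisfying $g(0)=\sum_z\beta_zg(z)$ for all polynomials $g$ of degree less than $Q$. Let $Y_\gamma$ be the table obtained by adding $\beta_z$ to cell $\gamma(z)$ for each $z\in[Q]$. Every $f_{j'}\circ\gamma$ has degree at most $\tau r(D-1)<Q$, so $\varphi(Y_\gamma)=e_j$.

Let $W\subseteq\ker\varphi$ be the span of all differences $Y_\gamma-Y_{\gamma'}$ with $\gamma(0)=\gamma'(0)\in[n']$. Fix a list of $M$ such differences that spans $W$, allowing repetitions. Each has at most $2Q$ nonzero cells.

To *write $v$ to cell $a$*, a client draws a $u$-sharing of $v$, with $u=\lceil c_0(\tau+\log p)\rceil$, and sends each share as a separate message tagged $(p,a)$. It does so even if $v=0$. Client $i$ performs three steps.

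1. **Data.** Express $Hs_i$ as a sum of exactly $k'$ terms $ve_j$, allowing $v=0$. For each term, draw a random curve $\gamma$ through $j$, and write $v\beta_z$ to $\gamma(z)$ for all $z\in[Q]$.
2. **Content noise.** Repeat $\lceil\tau M/h\rceil$ times: draw a uniform entry $Z$ of the list and a uniform $\xi\in\mathbb F_p$, and write $\xi Z(a)$ to every cell $a$ with $Z(a)\ne0$.
3. **Dummy writes.** Draw $P\sim\mathrm{Poisson}(2Q^2M/h)$, cap it at $\lceil4eQ^2M/h\rceil+\tau$, and write 0 to that many independent uniform cells.

The server adds up the shares in each cell and applies $\varphi$. The result is always $Hs\bmod p$.

### 5.5 Communication Cost

For each prime, a client makes at most $R=O(k'Q+Q^2M/h)$ writes, since $\tau\le Q$. Put $E=\sqrt{\log n'\log L}$. Then $n'^{1/r}\le2^E$ and $L^r\le L2^E$. Also $\log n'=O(L)$, so $r$ and $E$ are $O(L)$. For fixed $C$ we get
$$Q\le2^EL^{O(1)},\qquad M\le(2Q)^r\le(4\tau r)^rn'\le n\,2^{O(E)}L^{O(1)}.$$
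Since $E\le\sqrt{\log n\log L}+O(\log L)$ and $K\le\lceil L\rceil uR$, the bound on $K$ in Thm. 3 follows.

The same estimates show that $\log M$ and $\log R$ are $O(L\log C)$, with an absolute implied constant. In particular, messages have $O(L)$ bits.

### 5.6 Privacy Guarantee

The dummy writes hide a curve because of the following lemma, proved in Appendix B.

**Lemma 5.** *Let $\Pi$ consist of $M$ independent Poisson counts, each of mean $\lambda\ge2Q^2$. Let $\mathbf a\in[M]^Q$ have uniform, $\tau$-wise independent entries, and let $\mathbf b\in[M]^Q$ be uniform, both independent of $\Pi$. Then $\Pi$ plus the histogram of $\mathbf a$ is within distance $2^{-\tau/2}$ of $\Pi$ plus the histogram of $\mathbf b$.*

Fix a prime and $h'\ge h$ honest clients whose inputs have sum $y$. Let $o(a)$ be the number of their writes to cell $a$, and let $Y(a)$ be the sum of the values written there. We remove the dependence on the individual inputs in three steps.

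**Shares.** Condition on all writes. By Lemma 4, we can move the values written to a cell, one at a time, into the first write to that cell. The total error is at most $NR2^{-\tau}$. The resulting messages can be sampled from $(o,Y)$ alone.

**Contents.** Condition on all choices other than the scalars $\xi$. This fixes $o$. Except with probability $M(1-1/M)^{\tau M}\le Me^{-\tau}$, the honest clients have drawn every entry of the list. Their content noise is then uniform on $W$. Moreover, the class of $Y_\gamma$ modulo $W$ depends only on $\gamma(0)$, so the class of their data writes depends only on $Hy\bmod p$. Up to error $Me^{-\tau}$, we may therefore replace $Y$ by a table that is independent of $o$ and uniform on a coset determined by $y$.

**Counts.** A Poisson variable of mean $\eta$ is at least $j$ with probability at most $(e\eta/j)^j$, for $j\ge\eta$. Removing the caps thus costs at most $N2^{-\tau}$. The dummy writes now give independent Poisson counts of mean $2Q^2h'/h\ge2Q^2$. By Lemma 5, we can replace the curves one at a time by $Q$ uniform cells, at a total cost of at most $Nk'2^{-\tau/2}$. Afterwards, the distribution of $o$ does not depend on the inputs.

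The honest messages are therefore within distance $(NR+M+N+Nk')2^{-\tau/2}$ of a distribution determined by $h'$ and $y$. Summing over the primes and over the two input tuples gives privacy error $2^{O(L\log C)-CL/2}$. This is at most $2^{-\sigma}$ for a large enough constant $C$, which completes the proof of Thm. 3. ∎

## 6 The Remaining Gap and Locally Decodable Codes

The subpolynomial factor in Thm. 3 comes from locally decoding a Reed–Muller code. We now show that every protocol for sufficiently many clients contains such a locally decodable code.

**Theorem 4.** *Suppose that $X_{1,1}$ has an exact $(h,\varepsilon)$-private protocol with $K$ messages, where $N\ge8dh^2K\ln(5dhK)$. Then there is a code $\{0,1\}^{d'}\to\mathbb Z_{4K}^{hK}$ with $d'\ge(1-\varepsilon)d$ in which every message bit can be recovered from each of $\lfloor h/2\rfloor$ fixed, disjoint sets of $K$ positions.*

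If a $\delta$ fraction of a codeword is corrupted, reading a random one of these sets returns the correct bit with probability at least $1-3K\delta$.

*Proof.* We adapt Bohr's proof of Kronecker's theorem [9, Ch. XXIII]. By Lemma 1, there are a transcript and a set $J$ of at least $(1-\varepsilon)d$ indices such that each $e_j$ with $j\in J$ has disjoint encoding sets $S_{j1},\dots,S_{j\mu}$. Put $G=\mu|J|\le dh/2$. For $\theta\in(\mathbb R/\mathbb Z)^{hK}$, write $\theta(S)=\sum_{a\in S}\theta_a$. For a message $v\in\{0,1\}^J$, define
$$g_v(\theta)=\frac1G\sum_{j,i}\cos^2\!\big(\pi(\theta(S_{ji})-v_j/2)\big).$$

We claim that $\int g_v^N$ does not depend on $v$. Expanding the power gives a linear combination, with coefficients independent of $v$, of the functions
$$\exp\Big(2\pi\sqrt{-1}\sum_{j,i}c_{ji}\big(\theta(S_{ji})-v_j/2\big)\Big),\qquad c\in\mathbb Z^G,\ \|c\|_1\le N.$$
Such a function has integral zero unless $\sum c_{ji}\mathbf 1_{S_{ji}}=0$. In that case, apply Lemma 2 to the positive and negative parts of $c$. It gives $\sum_ic_{ji}=0$ for every $j$, so the function is identically 1. This proves the claim.

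On the box $\|\theta\|_\infty\le1/(4\pi K\sqrt G)$, we have $g_0\ge1-1/(16G)$. The box has volume $(2\pi K\sqrt G)^{-hK}$. Our assumption implies $N\ge16GhK\ln(2\pi K\sqrt G)$, so
$$\max g_v\ \ge\ \Big(\int g_0^N\Big)^{1/N}\ \ge\ \Big(1-\frac1{16G}\Big)(2\pi K\sqrt G)^{-hK/N}\ \ge\ 1-\frac1{8G}.$$
At a maximizer $\theta$, each of the $G$ squared cosines is at least $7/8>\cos^2(\pi/8)$. Each $\theta(S_{ji})$ is therefore at distance less than $1/8$ from $v_j/2$ modulo 1.

Round the entries of $\theta$ to the nearest multiples of $1/(4K)$, and take the result as the codeword of $v$. Rounding moves each $\theta(S_{ji})$ by at most $1/8$. Its distance from $v_j/2$ stays below $1/4$, so it determines $v_j$. ∎

Suppose that Thm. 3 held with $K\le(k+n/h)L^{O(1)}$. Take $k=B=\sigma=1$, $h=d$ and $N=d^4$, with $d$ large. Thm. 4 would give codes of length $d\,\mathrm{polylog}\,d$ with $\mathrm{polylog}\,d$ queries that tolerate a $1/\mathrm{polylog}\,d$ fraction of errors. We know of no such codes. The high-rate codes of Kopparty et al. [17] use $2^{O(\sqrt{\log d\log\log d})}$ queries, which is the form our overhead takes for these parameters.

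## 7 Sparsification in Federated Learning

Let $N=1000$, $h=2$, $d=10^6$, $k=1000$ and $B=2^{15}-1$. S5 then uses $m=26$ bits per entry, including the carry bits. Each client sends $1.3\cdot10^7$ seeds for the full gradient, or $13{,}000$ seeds for $k$ common coordinates.

If clients choose their own coordinates, part 1 of Thm. 1 applies with $t=1000$. For $\varepsilon\le0.01$, it gives
$$K\ge0.99\cdot\frac{10^6\log65535}{2\log(501e)}>7.6\cdot10^5.$$
Within our model, the common coordinates suggested in [13] are thus essential to most of the savings. Clients who want their own coordinates at a low cost must trust more of their peers, and Thms. 1 and 3 say how many.

## 8 Limitations

Thms. 1 and 4 use both exactness and the common encoder, since the executions in Lemma 2 may be very unlikely. We have not extended them to protocols with a small decoding error or with client-specific encoders. Against computationally bounded servers, we prove only Prop. 1. Our protocols assume an ideal mixnet, agreed parameters and no dropouts. We do not bound the server's running time, and the overhead in Thm. 3 is too large for practical use.

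## 9 Conclusion

We studied exact, statistically private, one-round summation with a common encoder. In this model, the cost of sparse signed summands is governed by the support of their sum divided by the number of honest clients. For two honest clients and signed basis vectors, we determined the cost up to a constant factor. In general, closing the gap to a polylogarithmic factor would require locally decodable codes better than any we know.

## A Proof of Lemma 3

If $N>d^2$, then $\binom{N+d}{d}\ge(N/d)^d\ge N^{d/2}$. Hence $\Lambda=\Omega(d)$, and the identity matrix works.

Otherwise, put $a=\min(N,d)$ and $b=\max(N,d)$. Then $a\ge\max(2,\sqrt N)$ and $\binom{N+d}{d}\ge(1+b/a)^a$, so
$$\Lambda=\Omega\big(a\log(2b/a)/\log a\big).$$

Give $A$ independent uniform entries in $\{-1,1\}$. A vector $v$ as in the lemma has $i$ nonzero entries for some $1\le i\le2a$. The number of such vectors is
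$$\binom di2^i\binom{2N}{i}\le(4e^2ab/i^2)^i.$$
By the Littlewood–Offord inequality of Erdős [6], a random row is orthogonal to $v$ with probability at most $2^{-i}\binom{i}{\lfloor i/2\rfloor}\le(i+1)^{-1/2}$. The union bound over all $v$ is at most $\sum_{i=1}^{2a}2^{-i}<1$, provided that
$$\nu\ \ge\ \frac{2i\log(8e^2ab/i^2)}{\log(i+1)}=\frac{2i\log(2e^2b/a)+4i\log(2a/i)}{\log(i+1)}\qquad\text{for all }1\le i\le2a.$$
For $i\ge\sqrt a$, the numerator is $O(a\log(2b/a))$ and the denominator is at least $\frac12\log a$. For $i<\sqrt a$, the fraction is $O(\sqrt a\,(\log(2b/a)+\log a))$. In both cases it is $O(\Lambda)$. ∎

## B Proof of Lemma 5

Write $(y)_i=y(y-1)\cdots(y-i+1)$. For a fixed tuple $\mathbf a$ with histogram $(q_c)_{c\in[M]}$, the law of $\Pi+q$ has density
$$\ell_{\mathbf a}(\Pi)=\prod_c(\Pi_c)_{q_c}\,\lambda^{-q_c}$$
with respect to the law of $\Pi$. We use the identities
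$$\mathbb E(\Pi_c)_j=\lambda^j,\qquad (y)_j(y)_{j'}=\sum_i\binom ji\binom{j'}ii!\,(y)_{j+j'-i}.$$
For any two fixed tuples, they give
$$\mathbb E_\Pi[\ell_{\mathbf a}\ell_{\mathbf a'}]=\sum_\pi\lambda^{-|\pi|}\,\mathbf 1\big[a_z=a'_{z'}\text{ for all }(z,z')\in\pi\big],$$
where $\pi$ ranges over the partial matchings between two copies of $[Q]$.

If the tuples are independent and one of them is uniform, the event in brackets has probability $M^{-|\pi|}$. Letting $\mathbf a'$ be an independent copy of the random tuple $\mathbf a$, we obtain
$$\mathbb E_\Pi\big(\mathbb E_{\mathbf a}\ell_{\mathbf a}-\mathbb E_{\mathbf b}\ell_{\mathbf b}\big)^2=\sum_\pi\lambda^{-|\pi|}\Big(\Pr\big(a_z=a'_{z'}\text{ for all }(z,z')\in\pi\big)-M^{-|\pi|}\Big).$$
By $\tau$-wise independence, the terms with $|\pi|\le\tau$ vanish. There are at most $Q^{2i}$ matchings of size $i$, so the remaining terms add up to at most $\sum_{i>\tau}(Q^2/\lambda)^i\le2^{-\tau}$. By the Cauchy–Schwarz inequality, the total variation distance is at most $2^{-\tau/2}$. ∎
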